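# The Price of Not Splitting Light: A Path-Counting Law for Noise-Resilient Optical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in an Optical Neural Network (ONN) can be suppressed by copying layers and averaging their outputs. Kosmella, Stabile and Sanders proposed two ways of doing so. Their Design A never splits an intermediate signal and is exponentially large, while their Design B splits after every layer and is small. We ask whether this difference is forced, and how many copies a splitter is worth.

To answer this, we allow any acyclic wiring of noisy copies of the layers, with arbitrary noiseless processing between them. For wide Lipschitz networks with $L$ layers, we prove that a design with $\Pi$ directed paths has worst-case mean squared error at least a constant times $L\gamma^2\Pi^{-1/L}$, where $\gamma$ is an effective noise level. Averaging attains this bound up to an absolute constant.

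It follows that error $\varepsilon$ costs $(\Theta(L\gamma^2/\varepsilon^2))^L$ copies without splitters, so that a suitably tuned Design A is optimal up to a constant factor per layer. With equal effective noise levels and a fixed number $k-1$ of splitters, the exponent $L$ becomes exactly $\lceil L/k\rceil$. We also locate the fan-out below which designs of the original depth must be exponentially large.

## 1. Introduction

An analog device returns a slightly different answer each time it is used. The classical remedy, going back to von Neumann [2], is to use several devices and combine their answers. In a computation with many steps, the combined answer of one step is then needed by all the devices of the next. It must either be distributed to them or be computed afresh for each. In optics, distribution has a cost: a splitter divides the optical power among its outputs and contributes noise of its own.

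### 1.1. Noise-resistant designs for ONNs

Kosmella, Stabile and Sanders [1] model an ONN as a feed-forward Neural Network (NN) with Gaussian noise in every layer. Their two designs correspond to the two options above.

Design A is a tree. Each copy of a layer receives an average of copies of the previous layer that serve no other purpose. It is shown in [1] to approximate any Lipschitz NN. The sufficient size stated there has the form $K^{L(L+1)}L^L$ for a constant $K$, and necessity is explicitly not claimed. Design B combines all copies of a layer and splits the result among the copies of the next. Related pooling schemes are studied in [3, 4].

The gap between these designs might be an artifact of plain averaging. A design without splitters could use an unbalanced tree, extrapolate to zero noise, decode nonlinearly, or spend copies on learning the layers. We show that in the worst case these options save at most a constant factor per layer.

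### 1.2. Lower bounds for noisy computation

Information-theoretic bounds for noisy formulas go back to Pippenger [5]. Evans and Schulman [6] bound the information that crosses a noisy circuit by a sum over paths of products of contraction coefficients. See [7] for extensions and [8] for binary NNs. The idea of counting paths comes from this work. Its bounds do not apply here, because our unknowns are the layers themselves, and a Gaussian channel with unconstrained input has contraction coefficient one.

The closest model is the graph oracle model of Woodworth et al. [9], whose lower bounds for convex optimization depend on the depth and size of a graph. A query there sees all of its ancestors, so reuse of a signal is free. We borrow from this literature the device of hiding random orthonormal directions behind a dead zone [9, 10, 11].

Design A also resembles a nested Monte Carlo estimator, which uses $O(\varepsilon^{-2L})$ samples for $L$ Lipschitz levels [12, 14]. Multilevel estimators remove the dependence of the exponent on $L$ by using the same samples in several evaluations [13, 14]. Matching lower bounds are known for sample-average methods on scenario trees; see the discussion in [14]. We know of no earlier bound that covers arbitrary processing and depends on how much reuse is allowed.

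### 1.3. Summary of results

Theorem 1 shows that the best error achievable with $\Pi$ paths is of order $L\gamma^2\Pi^{-1/L}$. The lower bound holds for every wiring, provided the width exceeds a polynomial in $L$ times logarithmic factors.

Corollary 1 deals with fan-out. Suppose that the layers are $K$-Lipschitz and that each copy has total noise variance $\sigma^2$. Then the smallest splitter-free design with mean squared error $\varepsilon^2$ has

$$
\Bigl(\Theta(1)\,\frac{L\sigma^2}{\varepsilon^2}\Bigr)^{L}K^{L(L-1)}
$$

copies, where $\Theta(1)$ lies between two absolute constants. Thus both a factor $L^L$ and a power of $K$ that is quadratic in $L$ are unavoidable.

Theorem 2 interpolates between Designs A and B. For equal effective noise levels, one splitter reduces the number of copies to roughly its square root, two reduce it to its cube root, and so on. No other use of the splitters gives a better exponent.

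The upper bounds are elementary. Our contribution lies in the lower bounds.

### 1.4. Outline of the paper

Section 2 defines designs. Section 3 states and proves the path-counting law, and Section 4 treats limited splitting. Section 5 concludes. The proof of Theorem 2 is in the Appendix.

## 2. Model

### 2.1. Noisy layers

Fix a depth $L\ge2$, a width $d$, Lipschitz constants $K_2,\dots,K_L>0$, and noise levels $\sigma_1,\dots,\sigma_L>0$. All norms are Euclidean. A *network* is a composition

$$
\Psi=f_L\circ\dots\circ f_1,\qquad f_\ell:\mathbb R^d\to\mathbb R^d,
$$

with $f_1$ affine and $f_\ell$ being $K_\ell$-Lipschitz for $\ell\geq 2$. A *copy* of layer $\ell$ maps an input $X$ to

$$
f_\ell(X)+\xi,\qquad \xi\sim\mathrm{Normal}\bigl(0,\tfrac{\sigma_\ell^2}{d}I\bigr).
$$

Different copies have independent noise.

In the setting of [1], a copy is the part of an ONN between two averaging points: an activation (modulation, for $\ell=1$) followed by a weighted addition. Their noise terms together form $\xi$, which we take to be isotropic. The last activation is the identity. As in [1], activations need not act componentwise.

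The *effective noise levels*, their geometric mean, and their spread are

$$
\gamma_\ell=\sigma_\ell\prod_{i>\ell}K_i,\qquad \gamma=\Bigl(\prod_{\ell=1}^L\gamma_\ell\Bigr)^{1/L},\qquad \kappa=\frac{\gamma}{\min_\ell\gamma_\ell}\ge1.
$$

### 2.2. Designs

A *design* $\mathcal D$ of size $N$ is a directed acyclic graph on $N$ copies and an output vertex $o$, together with a measurable *gate* $g_v$ at each vertex. Write $\mathcal C_\ell$ for the set of copies of layer $\ell$. On input $x$, the signals are

$$
X_v=g_v\bigl(x,\omega,(Y_w)_{w\to v}\bigr),\qquad Y_v=f_\ell(X_v)+\xi_v\quad(v\in\mathcal C_\ell),
$$

and the output is $X_o$. Here $\omega$ is shared randomness, independent of the noise. Gates are noiseless and free. Along a path, layers may occur in any order and any number of times.

We assume that $\mathcal C_1\neq\emptyset$ and that every copy has a path to $o$. Let $\pi(v)\ge1$ be the number of directed paths from $v$ to $o$. The *path count* and the *error* of the design are

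$$
\Pi=\sum_{v\in\mathcal C_1}\pi(v),\qquad \mathcal E(\mathcal D)=\sup_{f_1,\dots,f_L,\,x}\mathbb E\,\|X_o-\Psi(x)\|^2 .
$$

In an *averaging design* with parameters $n_1,\dots,n_L$, the copies of layer 1 receive $x$. Each copy of layer $\ell+1$, or $o$ if $\ell=L$, receives the mean output of $n_\ell$ distinct copies of layer $\ell$. These groups of $n_\ell$ copies are disjoint in Design A and coincide in Design B.

**Proposition 1.** *An averaging design has $\Pi=\prod_\ell n_\ell$ and $\mathcal E\le\sum_\ell\gamma_\ell^2/n_\ell$.*

*Proof.* Count paths backward from $o$ for the first claim. For the second, let $x_\ell=f_\ell\circ\dots\circ f_1(x)$. Let $e_\ell$ be the largest mean squared distance between $x_\ell$ and a group average in layer $\ell$, so that $e_1=\sigma_1^2/n_1$. For $\ell\ge2$, the deviation of a group average is

$$
\frac1{n_\ell}\sum_w\bigl(f_\ell(X_w)-f_\ell(x_{\ell-1})\bigr)+\frac1{n_\ell}\sum_w\xi_w .
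$$

The second term is centered and independent of the first. Jensen's inequality gives $e_\ell\le K_\ell^2e_{\ell-1}+\sigma_\ell^2/n_\ell$, and the claim follows by iteration. ∎

### 2.3. Discussion

Our lower bounds concern wide networks. We say that the *width condition* holds for size $N$ if

$$
d\ge320L^4\beta,\qquad\text{where }\beta:=L\ln(\kappa d)+\ln(40NL). \tag{1}
$$

The size enters only through its logarithm, so (1) covers exponentially large designs.

Some condition on the width is natural. If all layers take values in a known ball and $d,L$ are fixed, one can tabulate each layer on an $\varepsilon$-net and let the output gate compose the tables. This takes $O(\varepsilon^{-d-2})$ copies and no splitters, which beats $\varepsilon^{-2L}$ when $d+2<2L$.

**Limitations of the model.** Like Designs A and B, a design has a fixed wiring and accesses the network only through its copies. It may depend on $d$, the $K_\ell$ and the $\sigma_\ell$, but not on the $f_\ell$; otherwise a noiseless gate could compute $\Psi$ by itself. Our bounds are also worst-case statements. They are therefore consistent with the experiments in [1], where a few copies suffice for LeNet.

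## 3. Results—Arbitrary designs

### 3.1. The path-counting law

**Theorem 1.** *Let $\mathcal D$ be a design with size $N$ and path count $\Pi$, and assume (1). There is a network for which, on input $0$,*

$$
\mathbb P\Bigl[\|X_o-\Psi(0)\|^2\ge\tfrac1{1170}L\gamma^2\,\Pi^{-1/L}\Bigr]\ge0.9 .
$$

*In particular,*

$$
\mathcal E(\mathcal D)\ge\tfrac1{1300}L\gamma^2\,\Pi^{-1/L}. \tag{2}
$$

*Conversely, for every $P\ge\kappa^{2L}$ there is an averaging design with at most $P$ paths and $\mathcal E\le2L\gamma^2P^{-1/L}$.*

The converse is Proposition 1 with $n_\ell=\lfloor P^{1/L}\gamma_\ell^2/\gamma^2\rfloor$. The lower bound is proved in Section 3.3.

### 3.2. Idea behind the lower bound

Averaging removes variance but not bias, and a nonlinear layer can turn the former into the latter. For Design A itself, a ReLU network of width two shows this.

Take $f_1=0$ and $f_{\ell+1}(y)=(\langle w_\ell,y^+\rangle,0)$, where $y^+$ is the componentwise positive part and $w_\ell$ is a nonnegative unit vector. The noiseless output is $0$. Let $\mu_\ell$ be the expected first coordinate of a group average in layer $\ell$. The second coordinate is pure noise, and its positive part has mean $\eta_\ell=\sigma_\ell/\sqrt{4\pi n_\ell}$. Choosing $w_\ell$ parallel to $(\mu_\ell,\eta_\ell)$ gives $\mu_{\ell+1}^2\ge\mu_\ell^2+\eta_\ell^2$. Design A thus has mean squared error at least $\frac1{4\pi}\sum_\ell\sigma_\ell^2/n_\ell$ on this network.

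This example says little about other designs, since a gate could simply discard the second coordinate. We therefore let the signal after each layer be a sum of $L$ hidden orthonormal directions. The next layer scores how well its input reproduces each direction, adds roughly one zero score for each unit of noise in its input, and sorts the scores. The $L$ lowest scores are the amplitudes with which it emits its own hidden directions.

Each unit of noise thereby costs one direction, and these losses add up over the layers. Because sorting is nonexpansive, as is also exploited in [15], the construction costs almost nothing in the Lipschitz constant.

The main difficulty is that layer $\ell+1$ depends on the directions of layer $\ell$. Its copies can therefore leak these directions to other copies of the same layer. We show that a leak reveals much less information than is needed to cause it.

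### 3.3. Proof of Theorem 1

We construct the network in Section 3.3.1, bound what a single vertex can know in Section 3.3.2, and sum over paths in Section 3.3.3. Throughout,

$$
\delta=1/L,\qquad\theta=1/(36L^4),\qquad\psi(t)=\min\{\max\{t,0\},1\}.
$$

#### 3.3.1. A sorting network

Let $U$ be a $d\times L$ matrix with orthonormal columns $u_1,\dots,u_L$. For $x\in\mathbb R^d$ and $j=1,\dots,L$, set

$$
a_j=\langle x,u_j\rangle,\qquad z_j=\psi(a_j-\delta),\qquad r=\|x-Uz\|,\qquad t_j=\psi(j+1-r).
$$

Let $F(x;U)\in[0,1]^L$ list the $L$ smallest of the $2L$ numbers $z_1,\dots,z_L,t_1,\dots,t_L$ in increasing order. We use the same formulas when a column of $U$ is replaced by zero.

Say that $x$ *triggers* $j$ if $a_j>\delta$ and $\|x\|\le3L$. Let $P_j$ be the projection onto the orthogonal complement of $\{u_i:i\ne j\}$, and define the *alignment*

$$
c_j(x;U)=a_j^2/\|P_jx\|^2\qquad(0/0:=0).
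$$

**Lemma 1.** *The following hold, where $\mathbf 1$ is the all-ones vector.*

*(a) The map $F(\cdot\,;U)$ is 1-Lipschitz, and $F((1+\delta)U\mathbf 1;U)=\mathbf 1$.*

*(b) If $x$ does not trigger $j$, then replacing $u_j$ by zero leaves $F(x;U)$ unchanged.*

*(c) If $x$ triggers $j$, then $c_j(x;U)\ge4\theta$.*

*(d) For every $x$,*

$$
\sum_j2^{-j}F_j(x;U)^2\le10\sum_{j:\ x\text{ triggers }j}2^{-j}c_j(x;U).
$$

*Proof.* (a) Mark the quantities belonging to a second point $x'$ by primes. Since $\psi$ is nondecreasing and 1-Lipschitz, $\langle a-a',z-z'\rangle\ge\|z-z'\|^2$. Therefore

$$
|r-r'|^2\le\|x-x'-U(z-z')\|^2\le\|x-x'\|^2-\|z-z'\|^2 .
$$

The entry $t_j$ varies only for $r\in[j,j+1]$, so $\|t-t'\|\le|r-r'|$. Hence $x\mapsto(z,t)$ is 1-Lipschitz. Sorting is 1-Lipschitz by the rearrangement inequality, and so is deleting coordinates. At $x=(1+\delta)U\mathbf 1$ we have $z=\mathbf 1$ and $r=\delta\sqrt L\le1$, so $t=\mathbf 1$.

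(b) If $a_j\le\delta$, then $z_j=0$ both before and after the replacement, so $z$ and $r$ are unchanged. If $\|x\|>3L$, then in both cases $r\ge3L-\sqrt L\ge L+1$, so $t=0$ and $F=0$.

(c) We have $c_j\ge\delta^2/(3L)^2=4\theta$.

(d) If $t=0$, then $F=0$. Otherwise $\|x\|\le3L$. Let $m<L$ be the number of zero entries of $t$. These are $t_1,\dots,t_m$, and $t_{m+1}>0$ gives $r<m+2$. Now $F_j=0$ for $j\le m$, and $F_j\le\max_{i\le j-m}z_i$ for $j>m$. Thus

$$
\sum_j2^{-j}F_j^2\le\sum_j2^{-j}\sum_{i\le j-m}z_i^2\le2^{1-m}\sum_i2^{-i}z_i^2 .
$$

If $z_i>0$, then $x$ triggers $i$ and $z_i\le\min\{a_i,1\}$. Moreover, $\|P_ix\|^2=a_i^2+\mathrm{dist}(x,\mathrm{span}\,U)^2\le a_i^2+r^2$. It follows that

$$
c_i\ge\frac{z_i^2}{z_i^2+r^2}\ge\frac{z_i^2}{1+(m+2)^2}.
$$

Finally, $2^{1-m}(1+(m+2)^2)\le10$ for all integers $m\ge0$. ∎

Draw independent, uniformly distributed $d\times L$ matrices $U_1,\dots,U_L$ with orthonormal columns. Define

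$$
\varphi_1\equiv(1+\delta)U_1\mathbf 1,\qquad\varphi_\ell(x)=(1+\delta)U_\ell F(x;U_{\ell-1})\quad(\ell\ge2).
$$

For a scale $s>0$ to be chosen, put

$$
s_\ell=\frac{s(1+\delta)^{L-\ell}}{\prod_{i>\ell}K_i},\qquad f_1=s_1\varphi_1,\qquad f_\ell(x)=s_\ell\,\varphi_\ell(x/s_{\ell-1}).
$$

By Lemma 1(a), $f_\ell$ is $K_\ell$-Lipschitz and $\Psi(0)=s(1+\delta)U_L\mathbf 1$.

We absorb the factors $s_\ell$ into the gates and measure $X_o$ in units of $s$. The graph is unchanged. A copy of layer $\ell$ now applies $\varphi_\ell$ and adds noise of covariance $(\nu_\ell/d)I$, where

$$
\nu_\ell=\frac{\sigma_\ell^2}{s_\ell^2}=\frac{\gamma_\ell^2}{s^2(1+\delta)^{2(L-\ell)}}\ge\frac{\gamma_\ell^2}{e^2s^2},\qquad\prod_\ell\nu_\ell\ge\Bigl(\frac{\gamma^2}{es^2}\Bigr)^L. \tag{3}
$$

Put $\mathcal C_{L+1}=\{o\}$. For $v\in\mathcal C_{\ell+1}$ with $\ell\ge1$, write $c_{v,j}=c_j(X_v;U_\ell)$. If such a $v$ is a copy, write also $F_{v,j}=F_j(X_v;U_\ell)$. For $v\in\mathcal C_1$ set $F_{v,j}=1$.

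It suffices to show that the output is poorly aligned, because

$$
\sum_jc_{o,j}\le0.06\quad\Longrightarrow\quad\|X_o-(1+\delta)U_L\mathbf 1\|^2\ge0.94L. \tag{4}
$$

Indeed, the hypothesis gives $\|U_L^{\top}X_o\|^2\le0.06\|X_o\|^2$. So either $X_o=0$, or the angle between $X_o$ and the target has squared cosine at most $0.06$. The target has squared length at least $L$, which proves (4).

#### 3.3.2. A bound for alignments

Fix $\ell,j\in\{1,\dots,L\}$. Let $T=T_{\ell,j}$ be the random set of copies of layer $\ell+1$ whose input triggers $j$ with respect to $U_\ell$. For $\ell=L$ this set is empty.

For a vertex $v$ and a set $S$ of copies, let $R(v,S)$ consist of the copies $w\neq v$ that have a path to $v$ with no interior vertex in $S$. Put

$$
R_v=R(v,T),\qquad S_v=R_v\cap T,
$$

suppressing $\ell$ and $j$. If a path to $v$ has interior vertices in $T$, then the last of them lies in $S_v$. Consequently,

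$$
R(v,S_v)=R_v. \tag{5}
$$

**Lemma 2.** *Assume (1), and that $\nu_\ell\ge\kappa^{-2}$ for all $\ell$. With probability at least $0.9$ over the matrices, the noise and $\omega$, we have, for all $\ell,j$ and all $v\in\mathcal C_{\ell+1}$,*

$$
c_{v,j}\le\frac{10}{\nu_\ell}\sum_{w\in R_v\cap\,\mathcal C_\ell}F_{w,j}^2+\theta\,(1+|S_v|). \tag{6}
$$

*Proof.* Fix $\ell,j,v$, and let $u$ be the $j$-th column of $U_\ell$. Condition on $\omega$ and on all other columns of all the matrices. Then $u$ is uniform on the unit sphere of a subspace of dimension $d'=d-L+1\ge0.9d$.

Fix a deterministic set $S$ of copies of layer $\ell+1$ such that $S\subseteq R:=R(v,S)$. Order $R$ topologically, and write $Y_R=(Y_w)_{w\in R}$. All parents of $v$, and all parents of a vertex in $R\setminus S$, belong to $R$. Hence $X_v$ is a function of $Y_R$, and for $w\in R\setminus S$ the input $X_w$ is a function of the earlier entries of $Y_R$. In particular, the event

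$$
E=\{(R\setminus S)\cap T=\emptyset\}
$$

is determined by $(u,Y_R)$. We compare the law $\mathbb P$ of $(u,Y_R)$ with a law $\mathbb Q$ under which $u$ and $Y_R$ are independent.

*Copies in $S$.* The map $\varphi_{\ell+1}$ takes values in the cube $(1+\delta)U_{\ell+1}[0,1]^L$, which does not depend on $u$. Given $u$ and the earlier entries of $Y_R$, the output of $w\in S$ is a mixture of Gaussians with means in this cube. Its density is at most the pointwise supremum of those Gaussian densities. Integrating coordinate by coordinate, this supremum has integral

$$
\Bigl(1+(1+\delta)\sqrt{d/(2\pi\nu_{\ell+1})}\Bigr)^L\le(1+\kappa\sqrt d)^L\le(\kappa d)^L .
$$

As in [16], normalize the supremum to a probability density $\rho$. The conditional density of $Y_w$ is then at most $(\kappa d)^L\rho$.

*Copies in $R\setminus S$.* Given $u$ and the earlier entries, $Y_w$ is Gaussian. Let $m_w$ be the mean it would have, at the same input $X_w$, if $u$ were replaced by zero. Only layers $\ell$ and $\ell+1$ depend on $u$. On $E$, Lemma 1(b) shows that the true mean equals $m_w$ unless $w\in\mathcal C_\ell$. In that case it equals $m_w+\Delta_w$, where $\Delta_w=(1+\delta)F_{w,j}u$.

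*Change of measure.* Under $\mathbb Q$, keep the law of $u$ and generate $Y_R$ in order. Use the density $\rho$ for $w\in S$, and $m_w$ plus the usual noise otherwise. Then $Y_R$ is independent of $u$. Put $\tau^2=\nu_\ell/d$ and

$$
G=\sum_{w\in R\cap\mathcal C_\ell}\frac{\|\Delta_w\|^2}{\tau^2},\qquad
\Lambda=\exp\Bigl(\sum_{w\in R\cap\mathcal C_\ell}\frac{\langle Y_w-m_w,\Delta_w\rangle}{\tau^2}-\frac G2\Bigr).
$$

Multiplying the conditional densities gives

$$
\frac{d\mathbb P}{d\mathbb Q}\le(\kappa d)^{L|S|}\Lambda\qquad\text{on }E.
$$

Each $\Delta_w$ is determined by $u$ and the earlier entries. Integrating out the entries in reverse order therefore gives $\mathbb E_{\mathbb Q}[\Lambda^2e^{-G}]=1$.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^{d'}$. Under $\mathbb Q$ and given $Y_R$, the variable $d'c_{v,j}$ is either zero or distributed as

$$
d'\zeta_1^2/\|\zeta\|^2=\mathbb E\bigl[\zeta_1^2\,\big|\,\zeta/\|\zeta\|\bigr].
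$$

By Jensen's inequality, $\mathbb E_{\mathbb Q}e^{d'c_{v,j}/4}\le\mathbb Ee^{\zeta_1^2/4}=\sqrt2$. The Cauchy–Schwarz inequality now yields

$$
\mathbb E_{\mathbb P}\bigl[1_E\,e^{d'c_{v,j}/8-G/2}\bigr]\le2^{1/4}(\kappa d)^{L|S|}.
$$

By Markov's inequality and the definition of $\beta$,

$$
\mathbb P\Bigl[E\cap\Bigl\{\frac{d'c_{v,j}}8>\frac G2+\beta(1+|S|)\Bigr\}\Bigr]\le\frac{2^{1/4}}{40NL}\,N^{-|S|}. \tag{7}
$$

*Union bound.* Remove the conditioning. There are at most $NL$ triples $(\ell,j,v)$, and $\sum_SN^{-|S|}\le(1+1/N)^N\le e$. So with probability at least $1-2^{1/4}e/40>0.9$, none of the events in (7) occurs.

In that case take $S=S_v$. By (5), $R=R_v$ and $E$ holds. Hence

$$
c_{v,j}\le\frac{4(1+\delta)^2d}{d'\nu_\ell}\sum_{w\in R_v\cap\mathcal C_\ell}F_{w,j}^2+\frac{8\beta}{d'}(1+|S_v|).
$$

We have $4(1+\delta)^2d/d'\le10$ since $\delta\le1/2$, and $8\beta/d'\le\theta$ by (1). ∎

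#### 3.3.3. Summing over paths

Choose

$$
s^2=\frac{\gamma^2\,\Pi^{-1/L}}{400e}.
$$

By (3), $\nu_\ell\ge\kappa^{-2}$ and $\prod_\ell\nu_\ell\ge400^L\Pi$. We work on the event of Lemma 2, on which the remaining argument is deterministic.

Fix $\ell<L$ and $j$, and let $T=T_{\ell,j}$. Every copy $w$ satisfies

$$
\sum_{v\in T:\ w\in R_v}\pi(v)\le\pi(w). \tag{8}
$$

To see this, choose for each such $v$ a path from $w$ to $v$ with no interior vertex in $T$, and continue it to $o$ in all $\pi(v)$ ways. The resulting paths are distinct, because $v$ is the first vertex of $T$ after $w$ on each of them.

By Lemma 1(c), $\theta\le c_{w,j}/4$ for all $w\in T$. For $v\in T$, inequality (6) thus implies

$$
c_{v,j}\le\frac{10}{\nu_\ell}\sum_{w\in R_v\cap\mathcal C_\ell}F_{w,j}^2+\frac14c_{v,j}+\frac14\sum_{w\in R_v\cap T}c_{w,j}.
$$

Multiply by $\pi(v)$, sum over $v\in T$, and apply (8). The last two terms contribute at most half of the left-hand side, so

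$$
\sum_{v\in T_{\ell,j}}\pi(v)c_{v,j}\le\frac{20}{\nu_\ell}\sum_{w\in\mathcal C_\ell}\pi(w)F_{w,j}^2. \tag{9}
$$

Define

$$
q_\ell=\sum_{w\in\mathcal C_\ell}\pi(w)\sum_j2^{-j}F_{w,j}^2 .
$$

Then $q_1\le\Pi$, and Lemma 1(d) with (9) gives $q_{\ell+1}\le(200/\nu_\ell)\,q_\ell$.

Finally, apply (6) at $v=o$, where $S_o=\emptyset$. Since $\pi\ge1$,

$$
\sum_jc_{o,j}\le\frac{10}{\nu_L}2^Lq_L+L\theta\le\frac1{20}\cdot\frac{400^L\Pi}{\prod_\ell\nu_\ell}+\frac1{36L^3}\le0.06 .
$$

By (4), the squared error in the original units is at least $0.94Ls^2\ge L\gamma^2\Pi^{-1/L}/1170$. This happens with probability at least $0.9$ for random $U_1,\dots,U_L$, and hence also for some fixed choice of them. ∎

### 3.4. Conclusion

For wide networks, an error $\mathcal E\le\varepsilon^2$ requires at least $(L\gamma^2/(1300\varepsilon^2))^L$ paths, whatever the gates do. Designs A and B with the same parameters have the same number of paths. They differ in size because splitters allow many paths to share a copy.

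## 4. Results—Limited splitting

### 4.1. Bounded fan-out

The *fan-out* of a design is the largest number of children of a copy. Its *depth* is the largest number of copies on a path. Splitter-free designs have fan-out one; the input $x$ remains available to every gate.

Let $N_1(\varepsilon)$ be the smallest size of a design with fan-out one, of any depth, with $\mathcal E\le\varepsilon^2$. For $b\ge2$, define $N_b(\varepsilon)$ likewise over designs with fan-out at most $b$ and depth at most $L$.

**Corollary 1.** *Let $b\ge1$ be an integer, and let $\varepsilon^2\le L\min_\ell\gamma_\ell^2/b$. Then*

$$
b\Bigl(\frac{L\gamma^2}{1300\,b\,\varepsilon^2}\Bigr)^L\le N_b(\varepsilon)\le b\Bigl(\frac{4L\gamma^2}{b\,\varepsilon^2}\Bigr)^L,
$$

*provided (1) holds with $N$ equal to the right-hand side. For $b=1$, Design A achieves the upper bound.*

*Proof.* Let $n_\ell=b\lceil L\gamma_\ell^2/(b\varepsilon^2)\rceil\le2L\gamma_\ell^2/\varepsilon^2$. Start with $n_L$ copies of layer $L$, which are averaged at the output. Working backward, divide the copies of layer $\ell+1$ into sets of $b$, and feed each set the mean of its own $n_\ell$ copies of layer $\ell$.

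Proposition 1 gives $\mathcal E\le\varepsilon^2$. Layer 1 has the most copies, namely $b\prod_\ell(n_\ell/b)$. Multiplying by $L\le2^L$ gives the upper bound.

A smallest design therefore satisfies (1). Each of its copies has $\pi(v)\le b^{L-1}$, so $\Pi\le Nb^{L-1}$. The lower bound follows from (2). ∎

If $K_\ell=K$ and $\sigma_\ell=\sigma$ for all $\ell$, then $\gamma^2=\sigma^2K^{L-1}$. Taking $b=1$ gives the formula in Section 1.3.

### 4.2. A bounded number of splitters

We next allow splitters of unlimited fan-out and limit their number. A design has *$k$ stages* if its copies can be partitioned into possibly empty sets $V_1,\dots,V_k$ such that each copy in $V_i$ satisfies one of the following:

- it has exactly one child, and this child lies in $V_i$;
- all of its children lie in $V_{i+1}\cup\dots\cup V_k\cup\{o\}$.

Every circuit of copies and gates with at most $k-1$ splitters has this form. To see this, order the splitters topologically, put the output last, and let $V_i$ contain the copies whose signal first arrives at the $i$-th of these points. A stage may contain copies of all layers, and later stages may use all of its terminal outputs.

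Let $\mathcal E_k(N)$ be the infimum of the error over designs with $k$ stages and size at most $N$.

**Theorem 2.** *Suppose that $\gamma_\ell=\gamma$ for all $\ell$, that $1\le k\le L\le N$, and that (1) holds. With $h=\lceil L/k\rceil$,*

$$
\frac{L\gamma^2}{3600}\max\Bigl\{\Bigl(\frac Nk\Bigr)^{-k/L},\ 16^{-k}N^{-1/h}\Bigr\}\le\mathcal E_k(N)\le4L\gamma^2\Bigl(\frac Nk\Bigr)^{-1/h}.
$$

*The upper bound is achieved by $k$ Design A trees in series, joined by $k-1$ splitters.*

The proof is in the Appendix.

### 4.3. Discussion

The two sides of Theorem 2 agree up to an absolute constant when $k$ divides $L$. For all other $L$ they agree up to a factor depending only on $k$. The construction is Design A at $k=1$ and Design B at $k=L$.

Corollary 1 identifies a threshold for the fan-out in designs of depth $L$. With equal effective noise levels, fan-out $b=\lceil L\gamma^2/\varepsilon^2\rceil$ allows Design B with $Lb$ copies. Fan-out $b\le L\gamma^2/(2600\varepsilon^2)$ forces at least $2^L$ copies.

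## 5. Discussion & Conclusion

For wide networks, the worst-case accuracy that can be achieved with a given number of paths is determined up to an absolute constant. This accounts for the size of Design A: without splitters, every path needs its own copy of the first layer. It also quantifies the saving from each additional splitter. The lower bounds treat splitters as noiseless, so they continue to hold when splitters add independent noise, which can be included in $\omega$.

Three questions remain open. We have not optimized the constants or the width condition (1), and we do not know the optimal sizes for narrow networks. Our hard layers use a norm and a sorting operation, so it is natural to ask whether componentwise ReLU layers are equally hard for all designs, as they are for Design A (Section 3.2). Finally, smooth activations produce less bias, and they may obey a different law.

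## Appendix A. Proof of Theorem 2

### A.1. The upper bound

Divide the layers into $k$ consecutive nonempty blocks of at most $h$ layers each. Implement every block by Design A with all parameters equal to

$$
n=\max\bigl\{1,\lfloor(N/(2k))^{1/h}\rfloor\bigr\}\ge\tfrac14(N/k)^{1/h}.
$$

Split the averaged output of each tree among the leaves of the next. If $n=1$, the size is $L\le N$. If $n\ge2$, the size is at most $k(n+\dots+n^h)\le2kn^h\le N$. Proposition 1 gives $\mathcal E\le L\gamma^2/n$, as required.

### A.2. The first lower bound

A path from a copy to $o$ visits the stages in increasing order and has no choices within a stage. It is therefore determined by the first copy, if any, that it visits in each stage. Hence

$$
\Pi\le\prod_{i=1}^k(1+|V_i|)\le(1+N/k)^k\le(2N/k)^k .
$$

By (2), $\mathcal E\ge L\gamma^2(N/k)^{-k/L}/2600$. For $h=1$ this also implies the second lower bound.

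### A.3. The second lower bound

Let $h\ge2$. We show that each stage advances through at most $h-1$ layers. Use the network of Section 3.3.1 with

$$
\nu=400\cdot16^kN^{1/h},\qquad s^2=\frac{\gamma^2}{e^2\nu}.
$$

By (3), $\nu_\ell\ge\nu$ for all $\ell$, so Lemma 2 applies. We work on its event.

Write $V_{\le i}=V_1\cup\dots\cup V_i$. We prove by induction on $i=0,\dots,k$ that for all $\ell>i(h-1)$ and all $j$,

$$
T_{\ell,j}\cap V_{\le i}=\emptyset\qquad\text{and}\qquad\frac{10}\nu\sum_{w\in\mathcal C_\ell\cap V_{\le i}}F_{w,j}^2\le\theta. \tag{10}
$$

This is trivial for $i=0$. Assume it for $i-1$, and put $m=(i-1)(h-1)$.

Fix $\ell>m$ and $j$, and let $T'=T_{\ell,j}\cap V_i$. For $v\in T'$ we have $R_v\subseteq V_{\le i}$. By the induction hypothesis, $S_v\subseteq T'$, and the earlier stages contribute at most $\theta$ to the first term of (6). Thus

$$
c_{v,j}\le\frac{10}\nu\sum_{w\in R_v\cap\mathcal C_\ell\cap V_i}F_{w,j}^2+\theta\,(2+|S_v|).
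$$

A path between two copies in $V_i$ stays in $V_i$, where each copy has at most one child. So each $w\in V_i$ belongs to $R_v$ for at most one $v\in T'$. When we sum over $T'$, the terms containing $\theta$ therefore total at most $3\theta|T'|$. By Lemma 1(c), this is at most $\frac34\sum_{v\in T'}c_{v,j}$. We obtain

$$
\sum_{v\in T'}c_{v,j}\le\frac{40}\nu\sum_{w\in\mathcal C_\ell\cap V_i}F_{w,j}^2. \tag{11}
$$

Let $p_\ell=\sum_{w\in\mathcal C_\ell\cap V_i}\sum_j2^{-j}F_{w,j}^2$. Then $p_{m+1}\le N$. Lemma 1(d) and (11) give $p_{\ell+1}\le(400/\nu)p_\ell$ for $m<\ell<L$.

Now let $\ell>i(h-1)$, that is, $\ell\ge m+h$. The right-hand side of (11) is at most

$$
\frac{40}\nu2^Lp_\ell\le\frac{2^LN}{10}\Bigl(\frac{400}\nu\Bigr)^h=\frac{2^L16^{-kh}}{10}\le\frac{8^{-L}}{10}\le\theta. \tag{12}
$$

Here we used $kh\ge L$, and $8^L\ge3.6L^4$ for $L\ge2$. Each element of $T'$ would contribute at least $4\theta$ to the left-hand side of (11). So $T'=\emptyset$, which is the first part of (10).

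For the second part, (12) bounds the contribution of $V_i$. The earlier stages contribute nothing. Indeed, $\ell-1>m$ because $h\ge2$, so by the induction hypothesis their copies of layer $\ell$ trigger no index. By Lemma 1(d), these copies have $F_{w,j}=0$. This completes the induction.

Since $L>k(h-1)$, we may use (10) with $i=k$ and $\ell=L$. Then (6) gives $\sum_jc_{o,j}\le2L\theta\le0.06$. By (4), and after averaging over $U_1,\dots,U_L$,

$$
\mathcal E\ge0.9\cdot0.94\,Ls^2\ge\frac{L\gamma^2}{3600}\,16^{-k}N^{-1/h}.
$$

This proves Theorem 2. ∎
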